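# Truncated Approximate Dynamic Programming With an Expanding Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in a Markov Decision Process (MDP) with a large finite horizon $T$, when an estimate of the optimal value function is given and only $H$ Bellman backups can be computed per time step. Under bounded concentrability, Farahmand et al. (2016) bound the loss of their truncated planner by $O(T\delta+THe+THV_{\max}\varepsilon)$, where $\delta$, $e$ and $\varepsilon$ are the errors of the terminal value, the backups and the model. With the same inputs and the same budget $H\ge2$, we obtain $O(\delta\log_H T+Te+TV_{\max}\varepsilon)$ by letting the planning horizon grow during execution. Lookahead of fixed depth $H$ cannot reduce the first term below order $T\delta/H$.

We prove a matching lower bound for all randomized planners that access future rewards only through backups, in the regime where the errors are small and $e\le\delta$. With supremum-norm errors and an exact model, our algorithm attains the minimax loss exactly. It may store up to $T$ value functions. If backups are repeatable and $H\ge\log_2T$, a variant keeps the truncation term logarithmic while storing $O(\log T)$ of them.

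## 1 Introduction

We consider an agent that must act in a finite-horizon MDP before it has had time to solve it. Backward induction needs about $T$ Bellman backups before the first action, and an onboard computer may manage only $H\ll T$ between two decisions.

Farahmand et al. (2016) address this with Truncated Approximate Dynamic Programming (TADP). An estimate $\bar V$ of the optimal value function is learned offline from related tasks. At each time $t$, the agent makes $H$ approximate backups from $\bar V_{t+H}$, takes one greedy action, and discards the plan. Their Theorem 1 bounds the performance loss by a constant times

$$C(T)\,\big[\delta+H(e+V_{\max}\varepsilon)\big].\tag{1}$$

Here $\delta$, $e$ and $\varepsilon$ are the largest $L_1$ (or $L_2$) errors of the terminal value, the backups and the transition model, and $V_{\max}$ bounds the computed value functions. The factor $C(T)$ is a sum of concentrability coefficients, and it is of order $T$ when they are bounded.

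Later work shows that it pays to keep a plan. Efroni, Ghavamzadeh, and Mannor (2020) divide the horizon into intervals of length $H$ and always plan to the end of the current interval. In our notation, their asymptotic performance gap for supremum-norm value errors is $2T\delta/H$, and their model error term does not grow with $H$. Lowrey et al. (2019) and Sikchi, Zhou, and Held (2021) give related bounds for discounted problems. Hansson and Wahlberg (2026) show that a loss of $2\delta$ per step is sharp for one-step lookahead. The best truncation term that we know of is thus of order $T\delta/H$, which is still linear in $T$.

These results fix the depth of the lookahead. In the setting of TADP, however, the model of the whole task is an input, and the scarce resource is computation per step. While the agent executes a plan of length $L$, it has time for $HL$ backups, so its next plan can be $H$ times longer. We show that this is the optimal use of the budget.

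- **Upper bound (Theorem 1).** For $H\ge2$, the terminal value error is paid at most $\log_HT$ times, and the factor $H$ in (1) disappears. The result holds for every $L_p$ norm and needs no assumption beyond those of (1).
- **Lower bound (Theorem 2).** Suppose that the terminal error bounds do not increase with time and are at least the backup error. Then no planner that accesses future rewards only through backups does better. This is exact in the supremum norm with an exact model. It holds up to constants in $L_p$, with all three errors, if they are small enough and the concentrability bound is at least a universal constant.
- **Limited memory (Theorem 3).** With repeatable backups and $2\ell-1$ stored functions, where $\ell\le H$, the terminal value error is paid at most $2(\ell-1)+T(\ell/H)^\ell$ times.

These guarantees are for new algorithms. No sharper analysis of TADP, or of any planner of fixed depth $H$, can give the logarithmic term (Remark 2).

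## 2 Expanding-Horizon Approximate Dynamic Programming Framework

Fix a task, and omit its parameter from the notation. The MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $\mathcal P$, and bounded expected rewards $r_1,\dots,r_T$, with $T\ge2$. Its optimal value functions are $V_t^*$, with $V^*_{T+1}=0$. All functions are bounded and measurable, and ties between actions are broken in a fixed order.

The agent has terminal value estimates $\bar V_t$ and a model $\hat{\mathcal P}$. It also has a routine $\mathrm{Backup}_t$ that approximates the operator

$$(\hat{\mathcal T}_tV)(x)=\max_{a}\{r_t(x,a)+(\hat{\mathcal P}V)(x,a)\},\qquad(\hat{\mathcal P}V)(x,a)=\int\hat{\mathcal P}(\mathrm dx'|x,a)V(x').$$

One call corresponds to one iteration of the inner loop of TADP, for instance a step of fitted value iteration.

A set of *truncation times* $S\subseteq\{2,\dots,T\}$ determines functions $W_2,\dots,W_{T+1}$ by

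$$W_{T+1}=0,\qquad W_t=\begin{cases}\bar V_t,&t\in S,\\ \mathrm{Backup}_t(W_{t+1}),&t\notin S.\end{cases}\tag{2}$$

The associated policy $\pi^S$ is given by

$$\pi_t^S(x)=\operatorname*{argmax}_a\{r_t(x,a)+(\hat{\mathcal P}W_{t+1})(x,a)\}.$$

This is a feedback policy, since the agent commits to value functions and not to actions. We want $S$ to be small, subject to $W_{t+1}$ being ready at time $t$. Define

$$t_0=1,\qquad t_k=Ht_{k-1}+k+1,\qquad N=\max\{k:t_k\le T\}.\tag{3}$$

---
**Algorithm 1** Expanding-Horizon TADP

**Input:** rewards, model $\hat{\mathcal P}$, terminal values $\bar V$, integer budget $H\ge1$.

1. Let $S=\{t_1,\dots,t_N\}$. Set $W_t=\bar V_t$ for $t\in S$, and $W_{T+1}=0$.
2. For $k=1,\dots,N+1$, append to a queue the indices $\tau$ with $t_{k-1}<\tau<\min\{t_k,T+1\}$, in decreasing order.
3. For $t=1,\dots,T$:
   - Repeat $H$ times, or until the queue is empty: remove its first index $\tau$ and set $W_\tau\leftarrow\mathrm{Backup}_\tau(W_{\tau+1})$.
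   - Take the action $A_t=\pi^S_t(X_t)$ and observe $X_{t+1}$.
---

The algorithm makes $T-1-N$ backups in total, against about $TH$ for TADP. It may, however, hold a number of functions of order $T$.

When memory is short, functions can be recomputed instead of stored. For an integer $1\le\ell\le H$, let $b=1+\lfloor H/\ell\rfloor$. For each integer $i$ and each *level* $j=1,\dots,\ell$, define

$$o_1=0,\qquad o_{j+1}=o_j+b^j,\qquad y_j(i)=b^j\big\lceil (i+o_j)/b^j\big\rceil .$$

*Round* $i$ is the computation that precedes $A_{i-1}$, and it must deliver $W_i$. An *epoch* of level $j$ is a run of $b^j$ rounds on which $y_j$ is constant. Put $W_\tau=0$ for all $\tau>T$. To *lower* a register is to replace its content $W_{\tau+1}$ by $W_\tau$, which takes at most one backup.

---
**Algorithm 2** Round $i$ of the limited-memory variant

**Registers:** $R_0$, and $K_j,R_j$ for $1\le j<\ell$.

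1. Each level $j<\ell$ that starts an epoch copies $R_j$ into $K_j$.
2. Each such level then copies $W_{y_{j+1}(i)}$ into $R_j$.
3. For $1\le j<\ell$, lower $R_j$ up to $b-1$ times, stopping at the index $y_j(i)+b^j$.
4. Copy $W_{y_1(i)}$ into $R_0$, lower it to the index $i$, and act greedily with respect to it.
---

For $j<\ell$, the function $W_{y_j(i)}$ is read from $K_j$. The set $S$ contains all multiples of $b^\ell$ in $\{2,\dots,T\}$, so $W_{y_\ell(i)}$ is a terminal value or zero. The initialization is given in the proof of Theorem 3.

Both schedules have precedents. Real-time heuristic search interleaves planning and acting (Korf 1990), and Dean et al. (1993) schedule deliberation in MDPs. Closest to Algorithm 1 is the dynamically sized lookahead studied experimentally by Kiesel, Burns, and Ruml (2015), in which the execution time of committed actions pays for a larger search; see also Gu et al. (2022). Geometrically growing run times appear in Russell and Zilberstein (1991). What we add to this idea is the error propagation analysis and the proof that the schedule (3) is minimax optimal.

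Algorithm 2 adapts the multilevel recomputation used in reverse-mode differentiation (Griewank 1992) and in the traversal of hash chains and lists (Coppersmith and Jakobsson 2002; Sella 2003; Matias and Porat 2003). Those methods first pass along the chain that they later reverse. Our agent has no time for such a pass, so we replace it by a few extra truncations.

## 3 Theoretical Analysis

Let $\rho$ be the distribution of $X_1$, and let $\nu$ be the distribution under which errors are measured. Fix $1\le p\le\infty$ and let $1/p+1/q=1$. We write $\|\cdot\|_p$ for the $L_p(\nu)$ norm if $p<\infty$, and for the supremum norm if $p=\infty$. The span of a function is $\mathrm{sp}(V)=\sup V-\inf V$.

The three errors are

$$\delta_t=\bar V_t-V_t^*,\qquad e_t=W_t-\hat{\mathcal T}_tW_{t+1}\quad(t\notin S),\qquad\varepsilon_p=\sup_\pi\big\|\Delta(\cdot,\pi(\cdot))\big\|_p .$$

Here $\Delta(x,a)=\int|\hat{\mathcal P}-\mathcal P|(\mathrm dx'|x,a)$, and the supremum is over maps $\pi:\mathcal X\to\mathcal A$. For $p=1$, this is the model error in (1). For $p=2$, we read the model norm in (1) as $\varepsilon_2$, because an inner $\ell_2$ norm over next states could be made arbitrarily small by splitting states. If the routine uses random samples drawn independently of the trajectory, the upper bounds hold conditionally on them.

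**Definition 1 (Concentrability Coefficients).** *For $p<\infty$ and $s\ge0$, let*

$$c_p(s)=\sup_{\pi_1,\dots,\pi_s}\left\|\frac{\mathrm d(\rho\mathcal P^{\pi_1}\cdots\mathcal P^{\pi_s})}{\mathrm d\nu}\right\|_{L_q(\nu)},$$

*with $c_p(s)=\infty$ if some density does not exist. Let $c_\infty(s)=1$.*

For $p=1,2$, these are the coefficients whose sum is $C(T)$ in (1); see also Munos (2007) and Farahmand, Munos, and Szepesvári (2010). A bound that contains an infinite coefficient is understood to be vacuous. Our main upper bound follows.

**Theorem 1.** *Let $S\subseteq\{2,\dots,T\}$ and $S^c=\{2,\dots,T\}\setminus S$. If $\mathrm{sp}(W_t)\le2V_{\max}$ for all $t$, then*

$$\big\|V_1^*-V_1^{\pi^S}\big\|_{1,\rho}\le2^{1/q}\Big[\sum_{t\in S}c_p(t-1)\|\delta_t\|_p+\sum_{t\in S^c}c_p(t-1)\|e_t\|_p\Big]+2V_{\max}\varepsilon_p\sum_{s=0}^{T-2}c_p(s).\tag{4}$$

*Algorithm 1 executes $\pi^S$ with at most $H$ backups per step and with $|S|=N$, where*

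$$\log_HT-3<N\le\log_HT\quad(H\ge2),\qquad\sqrt{2T}-3<N<\sqrt{2T}\quad(H=1).$$

*In particular, if $H\ge2$ and $c_p(s)\le C$ for all $s$, its loss is at most*

$$2C\Big[\log_H(T)\max_t\|\delta_t\|_p+T\max_t\|e_t\|_p+TV_{\max}\varepsilon_p\Big].$$

The span condition follows from the assumption $|W_t|\le V_{\max}$ behind (1). For arbitrary concentrability coefficients, (4) gives (1) without its factor $H$, and the truncation term retains only $N$ of the summands of $C(T)$.

To state that this cannot be improved, we specify the competitors.

**Definition 2 (Minimax Loss).** *A planner with budget $H$ knows $\mathcal X,\mathcal A,T,\rho,\nu,\hat{\mathcal P}$ and every $\bar V_t$. At step $t$, it observes $X_t$ and the function $r_t$. It then makes at most $H$ calls $\mathrm{Backup}_\tau(V)$, with $\tau$ and $V$ chosen adaptively, and selects $A_t$. It may randomize, and its memory and other computation are unlimited. Its loss is $\mathbb E[V_1^*(X_1)-\sum_tr_t(X_t,A_t)]$.*

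*Given numbers $\bar\delta_2,\dots,\bar\delta_T,\bar e,\bar\varepsilon,V_{\max}\ge0$ and $C\ge1$, a problem is admissible if:*

- *$\|\delta_t\|_p\le\bar\delta_t$ for $2\le t\le T$, $\varepsilon_p\le\bar\varepsilon$, and $c_p(s)\le C$ for all $s$;*
- *$\|\mathrm{Backup}_t(V)-\hat{\mathcal T}_tV\|_p\le\bar e$ for all $t$ and $V$;*
- *each $\bar V_t$ and each output of the routine has span at most $2V_{\max}$.*

*The minimax loss $L^*$ is the infimum, over planners with budget $H$, of the supremum of the loss over admissible problems.*

**Theorem 2.** *Suppose that $\bar\delta_2\ge\dots\ge\bar\delta_T\ge\bar e$, and put*

$$\Phi=\sum_{k=1}^N\bar\delta_{t_k}+(T-1-N)\bar e,\qquad\Psi=\Phi+(T-1)V_{\max}\bar\varepsilon .$$

*(a) If $p=\infty$, $\bar\delta_2\le V_{\max}$ and $\bar\varepsilon\le1$, then*

$$2\Psi-2(T-1)\bar\delta_2\bar\varepsilon\le L^*\le2\Psi .$$

*In particular, $L^*=2\Phi$ when the model is exact.*

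*(b) If $p<\infty$, $C\ge54$, $C\bar\delta_2\le27V_{\max}$ and $C\bar\varepsilon\le54$, then*

$$C\Psi/162\le L^*\le2C\Psi .$$

*Algorithm 1 achieves both upper bounds.*

For example, take exact backups, an exact model, and a uniform terminal error $\delta\le V_{\max}$. The minimax loss is then exactly $2\delta N$, for every $T$ and $H$. It is of order $\delta\sqrt T$ with one backup per step, and of order $\delta\log T$ with two.

The bound (1) increases with $H$, and so it favours $H=1$ when the terminal value is uniformly accurate. Theorem 2 shows that this tradeoff is not inherent in the problem. A larger budget lowers the truncation term and leaves the other terms essentially unchanged. Algorithm 1 needs no knowledge of the error levels.

**Theorem 3.** *Suppose that backups are repeatable, in the sense that equal calls return equal outputs. Let $1\le\ell\le H$. Algorithm 2 makes at most $H$ backups per step and stores $2\ell-1$ functions, apart from $\bar V$ and the workspace of the routine. It executes $\pi^S$ for a set $S$ with*

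$$|S|\le2(\ell-1)+\frac{T}{(1+\lfloor H/\ell\rfloor)^\ell}.$$

*Under the span condition of Theorem 1, its loss therefore satisfies (4) with this set.*

Backups are repeatable if, for instance, the samples and random seed for each time index are fixed. Three choices of $\ell$ are worth noting.

- If $H\ge2$, three stored functions give $|S|\le2+4T/H^2$.
- If $H\ge\log_2T$, then $\ell=\lceil\log_2T\rceil$ makes both $|S|$ and the memory at most $2\log_2T+1$.
- If $H\ge\max\{16,(\log_2T)^2\}$, then $\ell=\lceil2\log_HT\rceil$ is at most $\sqrt H$, so $b^\ell\ge T$. Both $|S|$ and the memory are then at most $4\log_HT+1$.

We make no optimality claim for the memory.

We now give the proofs. Within one plan, the proof of Theorem 1 is the familiar telescoping of Bellman residuals; see Xie and Jiang (2020), and Scherrer and Lesner (2012) for the benefit of executing successive greedy policies. The main new argument is the lower bound. It must handle a planner that neglects the near future in order to work further ahead, and it shows that such neglect costs at least as much as it saves.

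**Proof of Theorem 1.** *The schedule.* The first $k$ groups of the queue contain at most $t_k-1-k=Ht_{k-1}$ indices. They have therefore been processed when $A_{t_{k-1}}$ is chosen. The actions at times $t_{k-1}\le t<\min\{t_k,T+1\}$ need only the functions of group $k$ and those set in Step 1. Hence the algorithm executes $\pi^S$.

Equation (3) gives $t_1-t_0=H+1$ and $t_{k+1}-t_k=H(t_k-t_{k-1})+1$, so $t_k-t_{k-1}=1+H+\dots+H^k$. For $H\ge2$, it follows that

$$H^k\le t_k\le H^k\sum_{i\ge0}(i+1)H^{-i}\le4H^k\le H^{k+2}.$$

For $H=1$, we have $t_k=(k+1)(k+2)/2$. The bounds on $N$ follow from $t_N\le T<t_{N+1}$.

*Decomposition into plans.* Now let $S=\{s_1<\dots<s_m\}$ be arbitrary, and put $s_0=1$, $s_{m+1}=T+1$ and $\delta_{T+1}=0$. Write $\pi=\pi^S$, and let $J$ denote the expected return from $\rho$. Let $\mu^k$ follow $\pi$ before time $s_k$, and an optimal policy from then on. Since $V_1^*\ge V_1^\pi$, the left side of (4) equals

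$$\sum_{k=0}^m\big[J(\mu^k)-J(\mu^{k+1})\big].$$

Fix $k$, and write $s=s_k$ and $u=s_{k+1}$. The two policies agree before $s$, and both are optimal from $u$ on. Thus $J(\mu^k)-J(\mu^{k+1})=G(\mu^k)-G(\pi)$, where

$$G(\mu)=\mathbb E_\mu\Big[\sum_{t=s}^{u-1}r_t(X_t,A_t)+V_u^*(X_u)\Big].$$

*Telescoping.* Let $d_t=(\hat{\mathcal P}-\mathcal P)W_{t+1}$. For every $(x,a)$,

$$r_t(x,a)+(\mathcal PW_{t+1})(x,a)\le(\hat{\mathcal T}_tW_{t+1})(x)-d_t(x,a),$$

with equality at $a=\pi_t(x)$. Moreover, $\hat{\mathcal T}_tW_{t+1}=W_t-e_t$ for $s<t<u$, and $V_u^*=W_u-\delta_u$. Taking expectations and summing over $t$ gives

$$G(\mu)\le\mathbb E_\mu\big[(\hat{\mathcal T}_sW_{s+1})(X_s)-Z\big],\qquad Z=\delta_u(X_u)+\sum_{s<t<u}e_t(X_t)+\sum_{t=s}^{u-1}d_t(X_t,A_t),$$

with equality for $\mu=\pi$. The law of $X_s$ is the same under $\mu^k$ and $\pi$. Therefore

$$J(\mu^k)-J(\mu^{k+1})\le\mathbb E_\pi Z-\mathbb E_{\mu^k}Z.\tag{5}$$

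*Change of measure.* Let $p<\infty$, and let $w,w'$ be the densities of $X_t$ with respect to $\nu$ under the two policies. They are nonnegative, so $|w-w'|\le\max\{w,w'\}$. This yields $\|w-w'\|_{L_q(\nu)}\le2^{1/q}c_p(t-1)$. By Hölder's inequality,

$$\big|\mathbb E_\pi f(X_t)-\mathbb E_{\mu^k}f(X_t)\big|\le2^{1/q}c_p(t-1)\|f\|_p .$$

For $p=\infty$, this inequality is immediate. We apply it to $\delta_u$ and to each $e_t$.

The signed measure $(\hat{\mathcal P}-\mathcal P)(\cdot|x,a)$ has total mass zero, so centring $W_{t+1}$ gives $|d_t|\le V_{\max}\Delta$. Under either policy, $\mathbb E|d_t(X_t,A_t)|\le c_p(t-1)V_{\max}\varepsilon_p$. Also, $d_T=0$. Substituting these estimates into (5) and summing over $k$ proves (4). ∎

**Remark 1.** Randomization protects against errors or coefficients that happen to be large at the times $t_k$. Let $H\ge2$, draw $U$ uniformly from $(0,1]$, and truncate at $s_k=1+\lceil H^{k-1+U}\rceil$ for $k\ge1$. These times satisfy $s_{k-1}<s_k\le Hs_{k-1}+k+1$, so the same queue meets its deadlines. We have $2\notin S$, and $\Pr(t\in S)\le\log_H\frac{t-1}{t-2}$ for $t\ge3$. The first sum in (4) therefore has expectation at most

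$$\frac1{\ln H}\sum_{t=3}^T\frac{c_p(t-1)\|\delta_t\|_p}{t-2}.$$

**Proof of Theorem 2.** The upper bounds follow from (4). For the lower bounds, we construct a random admissible problem and bound the average loss of any planner. We treat $p=\infty$ first.

*Step 1: dynamics.* Fix an integer $n\ge3$. An action is a vector $a=(a^1,a^2,a^3,a^4)\in\mathbb Z_n^4$. An *ordinary* state is

$$x=(x^1,x^2,x^3,\sigma,j)\in\mathbb Z_n^3\times\{-1,1\}\times\{1,\dots,nT\}.$$

There is one further state $\dagger$, which is never visited and is needed only for part (b). The distribution $\rho$ is uniform on the ordinary states.

The problem depends on hidden variables $\alpha_t,\beta_t,\gamma_t$ for $2\le t\le T$, and $h(j)$ for $1\le j\le nT$. They are independent and uniform on $\mathbb Z_n$.

After action $a$, the next state is $(a^1,a^2,a^3,\sigma',j')$, where $j'$ is uniform and independent of $\sigma'$. Under $\hat{\mathcal P}$, the sign $\sigma'$ has mean zero. Under $\mathcal P$, from an ordinary state, it has mean $\bar\varepsilon$ if $a^4=h(j)$, and mean $-\bar\varepsilon$ otherwise. From $\dagger$, the two kernels agree. Thus $\Delta\le\bar\varepsilon$.

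*Step 2: rewards.* For $1\le k\le N$, call $I_k=\{t_{k-1}+1,\dots,t_k\}$ the $k$-th *phase*. Let $\omega_k=\bar\delta_{t_k}-\bar e$, so that $\omega_1\ge\dots\ge\omega_N\ge0$. A pair $(x,a)$ is a *fault* at time $t\in I_k$ if at least one of the following holds:

- $x^2\ne\beta_t$;
- $t<t_k$ and $a^1\ne x^1+\alpha_t$;
- $t=t_k$ and $x^1+\alpha_t\ne0$.

For $t\in I_k$, let $F_t(x,a)$ be the indicator of a fault, and let $w_t=\omega_k$. For $t>t_N$, let $F_t=0$ and $w_t=0$. Put $v=V_{\max}-\bar\delta_2$. Rewards are zero at time $1$ and at $\dagger$. Elsewhere,

$$r_t(x,a)=v\sigma-2w_tF_t(x,a)-2\bar e\,\mathbf 1\{x^3\ne\gamma_t\}.$$

Let $\tilde r_t$ be defined in the same way, with the last term replaced by $-\bar e$. The routine is

$$\mathrm{Backup}_t(V)(x)=\max_a\{\tilde r_t(x,a)+(\hat{\mathcal P}V)(x,a)\}.$$

Its error is at most $\sup|r_t-\tilde r_t|\le\bar e$. The kernel $\hat{\mathcal P}(\cdot|x,a)$ does not depend on $x$, and $\tilde r_t$ takes values in $[-v-2\bar\delta_2,v]$. Hence every output has span at most $2V_{\max}$.

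*Step 3: terminal values.* An agent that knows the hidden variables can choose, at each time $t<T$,

$$a^2=\beta_{t+1},\qquad a^3=\gamma_{t+1},\qquad a^4=h(j),\qquad a^1=-\sum_{\tau=t+1}^{t_k}\alpha_\tau\ \text{ if }t+1\in I_k .$$

Started at any state and time, this rule avoids both penalties at all later times, and it maximizes the mean of each later sign. For an ordinary state $x$ and $t\ge2$, it follows that

$$-2(w_t+\bar e)\le V_t^*(x)-v\sigma-\bar\varepsilon v(T-t)\le0 .$$

Likewise, $V_1^*(x)=\bar\varepsilon v(T-1)$ and $V_t^*(\dagger)=\bar\varepsilon v\max\{T-t-1,0\}$. Set $\bar V_1=V_1^*$, and for $t\ge2$ set

$$\bar V_t(x)=v\sigma+\bar\varepsilon v(T-t)-(w_t+\bar e),\qquad\bar V_t(\dagger)=V_t^*(\dagger).$$

These functions do not depend on the hidden variables. Their errors are at most $w_t+\bar e\le\bar\delta_t$, by the monotonicity of $\bar\delta_t$. The function $\bar V_t-\bar\varepsilon v(T-t)$ takes values in $[-v-\bar\delta_2,v]$, so its span is at most $2V_{\max}$. The problem is therefore admissible for every value of the hidden variables.

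Let $f_k$ be the number of faults that a planner makes in phase $k$, and let $j_t$ be the last coordinate of $X_t$. The average loss is

$$2\sum_{k=1}^N\omega_k\mathbb Ef_k+2\bar e\sum_{t=1}^{T-1}\Pr\big(A_t^3\ne\gamma_{t+1}\big)+2\bar\varepsilon v\sum_{t=1}^{T-1}\Pr\big(A_t^4\ne h(j_t)\big).\tag{6}$$

*Step 4: information.* We only help the planner by revealing

- $(\alpha_\tau,\beta_\tau)$ whenever it calls the routine with index $\tau$;
- $(\alpha_t,\beta_t,\gamma_t)$ at the start of step $t$;
- $h(j_t)$ just after it chooses $A_t$.

All its observations can be generated from these values and independent randomness. Which variable is revealed next depends only on what has been observed and on the planner's own randomness. By induction, the unrevealed variables remain independent and uniform conditionally on the past.

When $A_t$ is chosen, $\gamma_{t+1}$ is unrevealed. So is $h(j_t)$, unless $j_t$ has occurred before, which has probability at most $T/(nT)=1/n$. Every probability in (6) is therefore at least $1-2/n$.

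Call an index $t\in I_k$ *missed* if it has not been used in a call when $A_{t-1}$ is chosen. Let $m_k$ be the number of missed indices in $I_k$. Call phase $k$ *unprepared* if some index of $I_k$ has not been used in a call when $A_{t_{k-1}}$ is chosen. Let $u_k$ be the indicator of this event, and put $g_k=\max\{m_k,u_k\}$.

A missed index $t$ produces a fault unless $A^2_{t-1}=\beta_t$. This coincidence has conditional probability $1/n$. A phase without faults requires

$$A^1_{t_{k-1}}+\sum_{\tau\in I_k}\alpha_\tau=0 .$$

In an unprepared phase, some term of this sum is unrevealed when the action is chosen, so this coincidence also has conditional probability $1/n$.

Let $z_k$ count the coincidences of the first kind at missed indices of $I_k$, together with the one of the second kind if phase $k$ is unprepared. Then $f_k\ge g_k-z_k$, and $\mathbb Ez_k=\mathbb E[m_k+u_k]/n\le2\mathbb Eg_k/n$. Hence

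$$\mathbb Ef_k\ge(1-2/n)\,\mathbb Eg_k.\tag{7}$$

*Step 5: counting the calls.* We claim that, on every trajectory,

$$g_1+\dots+g_K\ge K\qquad\text{for all }K\le N.\tag{8}$$

This is clear if the first $K$ phases are all unprepared. Otherwise, let $i\le K$ be the last prepared one. When $A_{t_{i-1}}$ is chosen, at most $Ht_{i-1}$ calls have been made. By (3), the set $\{2,\dots,t_i\}$ has $Ht_{i-1}+i$ elements, so at least $i$ of them have not been used in a call.

None of these lies in $I_i$, because phase $i$ is prepared. They are thus at most $t_{i-1}$, and so they were all missed. This gives $\sum_{k<i}m_k\ge i$. Since $u_k=1$ for $i<k\le K$, the claim follows.

With $\omega_{N+1}=0$, summation by parts and (8) give

$$\sum_{k=1}^N\omega_kg_k=\sum_{K=1}^N(\omega_K-\omega_{K+1})\sum_{k\le K}g_k\ge\sum_{k=1}^N\omega_k .$$

Note that $\sum_k\omega_k+(T-1)\bar e=\Phi$. By (6) and (7), the average loss is at least

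$$2(1-2/n)\big[\Phi+(T-1)(V_{\max}-\bar\delta_2)\bar\varepsilon\big].\tag{9}$$

For some value of the hidden variables, the loss is at least this large. Letting $n\to\infty$ proves (a).

*Step 6: the case $p<\infty$.* Take $n=3$, and carry out the construction with $\bar\delta_t$, $\bar e$ and $\bar\varepsilon$ multiplied by $\kappa=C/54\ge1$. The assumptions ensure that $\kappa\bar\varepsilon\le1$ and $\kappa\bar\delta_2\le V_{\max}/2$. Let $\nu$ equal $\kappa^{-p}\rho$ on the ordinary states, with its remaining mass at $\dagger$.

All three errors vanish at $\dagger$. Their $L_p(\nu)$ norms are thus at most $1/\kappa$ times their supremum norms, as admissibility requires.

Under any policy, $j_t$ is uniform, and there are $54$ ordinary states for each of its values. The density $w$ of $X_t$ with respect to $\nu$ is therefore at most $54\kappa^p$. Since $\int w\,\mathrm d\nu=1$, we obtain $\|w\|_{L_q(\nu)}\le(54\kappa^p)^{1/p}\le C$.

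The problem is admissible, and (9), applied with the scaled errors, gives a loss of at least

$$\tfrac23\kappa\big[\Phi+(T-1)V_{\max}\bar\varepsilon/2\big]\ge C\Psi/162 .$$

This proves (b). ∎

**Remark 2.** Take $p=\infty$, $\bar e=\bar\varepsilon=0$ and $\bar\delta_t=\delta\le V_{\max}$. The proof gives two further facts. First, the lower bound $2\delta N$ remains valid if each call returns the entire reward function $r_\tau$, since Step 4 already reveals it.

Second, suppose that at step $t$ a planner calls only indices smaller than $t+D$. Replace $t_k$ by $1+kD$ in the construction. Every phase is then unprepared, so the worst-case loss is at least $2\delta\lfloor(T-1)/D\rfloor$. With $D=H$, this covers TADP and lookahead over fixed intervals of length $H$.

**Proof of Theorem 3.** Since backups are repeatable, every recomputation of $W_\tau$ returns the same function, namely the one in (2).

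For $j<\ell$, the index $y_j(i)+b^j$ is the smallest multiple of $b^j$ that is at least $i+o_{j+1}$. Hence $y_{j+1}(i)$ is the smallest multiple of $b^{j+1}$ that is at least $y_j(i)+b^j$, and

$$0\le y_{j+1}(i)-\big(y_j(i)+b^j\big)\le(b-1)b^j .$$

An epoch has $b^j$ rounds, each allowing $b-1$ lowerings. The register $R_j$ thus ends the epoch at the index $y_j(i)+b^j$, which is the value of $y_j$ in the next epoch. Consequently, Step 1 preserves the invariant that $K_j$ holds $W_{y_j(i)}$, and the functions read in Steps 2 and 4 are available.

Since $0\le y_1(i)-i\le b-1$, Step 4 delivers $W_i$ in at most $b-1$ lowerings. A round therefore takes at most $\ell(b-1)\le H$ backups.

It remains to start the process. The indices at which the registers stand do not depend on $S$. They are defined for every integer round, because $R_j$ is reset at the start of each epoch. Consider the $2(\ell-1)$ indices of $K_j$ and $R_j$, for $1\le j<\ell$, just after Step 2 of round $2$. Each is at least $2$.

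Let $S$ consist of those of these indices that are at most $T$, together with the multiples of $b^\ell$ in $\{2,\dots,T\}$. The required content of each of these registers is then a terminal value or zero. The algorithm loads these contents and begins at Step 3 of round $2$. Finally, $|S|\le2(\ell-1)+T/b^\ell$. ∎

## 4 Illustration

The hybrid vehicle problem of Farahmand et al. (2016) has $T=115$. The table gives the number of terminal value errors that enter (4) at this horizon. For comparison, it includes equal intervals of length $H+1$, the longest whose first plan is ready in time. The entries are computed from the schedules and are not experimental measurements.

| Budget $H$ | Equal intervals | Algorithm 1 | Truncation times of Algorithm 1 |
|---|---|---|---|
| 1 | 57 | 13 | 3, 6, 10, …, 105 |
| 2 | 38 | 4 | 4, 11, 26, 57 |
| 5 | 19 | 2 | 7, 38 |
| 10 | 10 | 1 | 12 |

With $H=10$, TADP consults the learned terminal value at every step and makes over a thousand backups during the trip. Algorithm 1 makes 113 backups and uses the learned value at a single time index.
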